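\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spec}{spec}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nuu}{\nu_{\mathrm{u}}}
\renewcommand{\Re}{\operatorname{Re}}
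\renewcommand{\Im}{\operatorname{Im}}

\title{Linear Combination of Hamiltonian Simulation beyond the Numerical Range: A Switching Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear combination of Hamiltonian simulation (LCHS) writes a function of $A=X+\I Y$ as a weighted sum of the unitaries $e^{-\I(uX+vY)}$. Existing formulas are governed by the numerical range of $A$, and their weight can be exponentially large even for stable dynamics. We show that this restriction can be lifted, without enlarging the Hilbert space, by letting each term switch between different values of $(u,v)$. Assume $\norm{A}\le1$. If $\norm{e^{\pm tA}}\le K$ for $0\le t\le T$, we approximate $e^{-TA}$ with total weight at most any known bound on $\norm{e^{-TA}}$, which is optimal. The evolution time is $(T/\epsilon)^{\polylog K}$, a polynomial for fixed $K$, and the result extends to time-dependent equations. If $A$ is diagonalizable with eigenvector condition number at most $\kappa$, then a band-limited function $h$ that approximates $f$ on the \emph{spectrum} yields a formula for $f(A)$ with weight at most $\kappa$ times the Wiener norm of $h$, and with quasi-polynomial evolution time. Neither convexity nor analyticity is needed. The formulas depend only on the stated bounds, not on the matrix or its dimension. Finally, switching is necessary: with at most $k$ constant pieces per term, the worst-case cost is $e^{\Omega(T/k)}$ already for $K=\kappa=9$.
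\end{abstract}

\tableofcontents

\section{Introduction}
Hamiltonian simulation is one of the best understood quantum subroutines, so it is valuable to know which non-unitary problems reduce to it. Linear combination of Hamiltonian simulation (LCHS) is a particularly direct reduction. Write $A=X+\I Y$ with $X,Y$ Hermitian. When $X\succeq0$, An, Liu and Lin \cite{ALL23} proved that
\begin{equation}\label{eq:all}
e^{-TA}=\int_\RR \frac{e^{-\I T(uX+Y)}}{\pi(1+u^2)}\rd u .
\end{equation}
Every evolution on the right acts on the original system and is generated by a real combination of $X$ and $Y$.

Ni and Ying \cite{NY26a} explained such identities through Weyl calculus. Let
\begin{equation}\label{eq:h}
h(x+\I y)=\int_{\RR^2} e^{-\I(ux+vy)}\rd\mu(u,v),\qquad \norm{h}_W:=|\mu|(\RR^2),
\end{equation}
where $\mu$ is a finite complex measure and $\norm{h}_W$ is the Wiener norm. They showed that
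\begin{equation}\label{eq:ny}
f(A)\approx\int_{\RR^2} e^{-\I(uX+vY)}\rd\mu(u,v)
\end{equation}
whenever $f$ is analytic near the numerical range $W(A)$ and $h$ approximates $f$ in the local Wiener norm on $W(A)$ \cite[Theorem 12]{NY26a}. The hypothesis of \eqref{eq:all} is the special case in which $W(A)$ lies in the right half-plane.

The numerical range is convex, and it can be much larger than the spectrum. Suppose, for example, that $A$ is similar to an anti-Hermitian matrix through a well-conditioned change of variables, as for a conservative system not written in its energy variables. Then $\norm{e^{-TA}}$ stays bounded. Yet $X$ usually has a negative eigenvalue, and shifting $A$ to restore $X\succeq0$ multiplies the weight in \eqref{eq:all} by $e^{T|\lambda_{\min}(X)|}$. Likewise, \eqref{eq:ny} does not cover the inverse of a matrix whose eigenvalues surround the origin. This raises the following question.

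\begin{quote}\textit{Is the numerical range an intrinsic barrier for LCHS, or can evolutions generated by $X$ and $Y$ alone exploit the actual stability and the actual spectrum of $A$?}\end{quote}

The answer depends on whether the coefficients $(u,v)$ may change during an evolution. We study \emph{switched} LCHS formulas
\begin{equation}\label{eq:switched}
f(A)\approx\sum_\gamma w_\gamma U_\gamma,\qquad U_\gamma=e^{-\I(u_kX+v_kY)}\cdots e^{-\I(u_1X+v_1Y)},
\end{equation}
where $\gamma$ lists the pairs $(u_l,v_l)$. Each term is still one Hamiltonian evolution, now under $u(s)X+v(s)Y$ with piecewise constant coefficients. We measure a formula by
\[
\lambda=\sum_\gamma|w_\gamma|,\qquad R=\max_\gamma\sum_{l}\Big(1+\sqrt{u_l^2+v_l^2}\Big).
\]
The \emph{weight} $\lambda$ determines the postselection or sampling overhead. The \emph{length} $R$ bounds both the evolution time and the number of pieces. Following \cite{NY26a}, the overall cost is $\Lambda=\lambda R$. Throughout, $\polylog x$ stands for $C(1+\log x)^C$ with an absolute constant $C$.

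\subsection{Main results}

\subsubsection{Optimal weight without dissipativity}
\begin{result}[Time-independent case of Theorem~\ref{thm:ode}]\label{res:1}
Fix $T,K\ge1$, $\alpha>0$ and $\epsilon\in(0,\frac12)$. There is a switched formula with
\[
\lambda\le\alpha,\qquad R\le (T/\epsilon)^{\polylog K}
\]
that approximates $e^{-TA}$ within $\alpha\epsilon$ for every matrix $A$, of any size, such that $\norm{A}\le1$, $\norm{e^{-TA}}\le\alpha$, and $\norm{e^{\pm tA}}\le K$ for $0\le t\le T$.
\end{result}
A sum of unitaries has norm at most $\lambda$. The weight is therefore optimal, up to the factor $1-\epsilon$, whenever the bound $\alpha$ is attained. Theorem~\ref{thm:ode} allows time-dependent generators. If only the forward propagators are controlled, by a bound $Ke^{\omega t}$, then weight $Ke^{(\omega+\delta)T}$ is achievable with polynomial length for all fixed $K$ and $\delta>0$ (Corollary~\ref{cor:onesided}).

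\subsubsection{The spectrum in place of the numerical range}
\begin{result}[Informal version of Theorem~\ref{thm:spec}]\label{res:2}
Let $h$ be as in \eqref{eq:h}, with $\mu$ supported in the disc of radius $\varrho\ge1$. There is a switched formula with
\[
\lambda\le\kappa\norm{h}_W,\qquad R\le\exp\big(\polylog(\kappa\varrho/\epsilon)\big)
\]
that approximates $f(A)$ within $\kappa\max_{\spec(A)}|f-h|+\epsilon\norm{h}_W$, for every function $f$ and every diagonalizable $A$ with $\norm A\le1$ and eigenvector condition number at most $\kappa$.
\end{result}
For such matrices, this gives weight $\kappa$ for $e^{-TA}$ if the spectrum lies in the closed right half-plane. It gives weight $O(\kappa/\delta)$ for $A^{-1}$ if the eigenvalues have modulus at least $\delta$, even when $0\in W(A)$.

\subsubsection{Switching is necessary}
\begin{result}[Informal version of Theorem~\ref{thm:lower}]\label{res:3}
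For $T\ge80k$ there is a tridiagonal matrix with $\norm{A}\le1$, purely imaginary spectrum and eigenvector condition number at most $9$, for which every formula with at most $k$ pieces per term that approximates $e^{-TA}$ within $\frac1{10}$ has $\Lambda\ge ce^{cT/k}$.
\end{result}
For $k=1$ this applies to \eqref{eq:ny} with any choice of weights. On the same matrices, Result~\ref{res:1} gives $\lambda\le9$ and $\Lambda=\poly(T)$. Switching thus reduces the cost from exponential to polynomial.

\subsection{Related work}
After \cite{ALL23}, better kernels for dissipative dynamics were found in \cite{ACL26,LS25,NY26a}, and the optimal kernel cost was determined in \cite{NY26b,AB26}. Other matrix functions were treated through Laplace transforms \cite{ACLY26} and Weyl calculus \cite{NY26a}. Linear combinations of functions of the Hermitian matrices $uX+vY$ \cite{WLCL26} and norm-tight block-encodings \cite{WZD26} give smaller normalizations. The guarantees in all these works are stated in terms of dissipativity or of a convex set containing $W(A)$. Low and Somma \cite[Section 1.1.7]{LS25} ask what can be done under more general stability conditions. Time-ordered evolutions already appear in \cite{ALL23,NY26a}, but there the time dependence comes from $A$, and $u$ is constant along each term.

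Outside LCHS, stable or diagonalizable matrices can be handled by linear-system solvers \cite{Kro23,BC24}, eigenvalue processing \cite{LSu26} and contour integrals \cite{JA26}. These methods work on enlarged spaces, and their query complexities are much smaller than our bounds on $R$. We do not improve on them in that model. Our subject is the power of linear combinations of evolutions of the original system.

Several ideas in the proofs have precedents. For one fixed matrix, the existence of a formula with optimal weight can be deduced from controllability \cite{JS72} and the polar decomposition in self-adjoint groups \cite{Mos55}. That argument gives neither a common formula for a class of matrices nor a bound on $R$. Averaging the unitaries $U|G|^{\I u}$ to recover $G=U|G|$ is a device used by Haagerup \cite{Haa85}. Our cost calculus uses standard commutator product formulas (see \cite{CW13}), corrected successively in the spirit of the Solovay--Kitaev algorithm \cite{DN06} and multilevel Monte Carlo \cite{Gil08}. Paying a constant factor per level of a balanced tree goes back to \cite{Bar89,BC92}.

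Gradient flows toward normal matrices are studied in \cite{NS24,Izu26}, and second-order methods for related scaling problems in \cite{AGLOW18}. The regularized equation and the maximum principle in Section~\ref{sec:spec} are matrix versions of those of Uhlenbeck and Yau \cite{UY86}. The lower bound combines the Combes--Thomas estimate \cite{CT73} with the spectral gap of a dimerized chain \cite{SSH79}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cost} develops a calculus for the cost of evolutions generated by nested commutators. Sections~\ref{sec:ode}, \ref{sec:spec} and \ref{sec:lower} prove Results~\ref{res:1}, \ref{res:2} and \ref{res:3}. Section~\ref{sec:impl} describes implementations, and Section~\ref{sec:disc} lists what remains open. Two technical lemmas are proved in the appendix.

\section{Preliminaries: switched formulas and commutator maps}\label{sec:prelim}
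Matrices carry the operator norm, and linear maps on matrices carry the induced norm. The letters $c,C$ denote positive absolute constants that may change from line to line. In particular, they never depend on the dimension. We write $\Re Z=(Z+Z^\dagger)/2$, $\Im Z=(Z-Z^\dagger)/2\I$ and $\ad_HZ=[H,Z]$.

An \emph{input} is a tuple of square matrices $A_j=X_j+\I Y_j$, $1\le j\le n$, of a common size, with $\norm{A_j}\le1$. A \emph{control} $\gamma$ is a finite list of triples $(j_l,u_l,v_l)$ with $u_l,v_l\in\RR$. Its unitary and its length are
\[
U_\gamma=\prod_l e^{-\I(u_lX_{j_l}+v_lY_{j_l})},\qquad |\gamma|=\sum_l\Big(1+\sqrt{u_l^2+v_l^2}\Big).
\]
The empty control gives $I$. A \emph{switched formula} is a finite sum $\sum_\gamma w_\gamma U_\gamma$ with complex coefficients. For $n=1$ this is \eqref{eq:switched}.

If $H$ is Hermitian, then $e^{\I t\ad_H}$ is a unitary conjugation, and $e^{-t\ad_H^2}$ is a Gaussian average of such conjugations for $t>0$. The Trotter formula and the Laplace transform give the following fact. For Hermitian $H_1,H_2$ and $m>0$,
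\begin{equation}\label{eq:markov}
m^2\big(m^2+\ad_{H_1}^2+\ad_{H_2}^2\big)^{-1}\ \text{is unital and completely positive, hence a contraction.}
\end{equation}

\begin{lemma}\label{lem:ad}
Let $L\ge2$, and let $\varphi(x)$ be $x\coth x$ or $\tanh(x/2)$. For Hermitian $H,H'$ of norm at most $2L$,
\[
\norm{\varphi(\ad_H)}\le CL^2,\qquad\norm{\varphi(\ad_H)-\varphi(\ad_{H'})}\le CL^2\norm{H-H'}.
\]
For every $m\ge2$ there is a real polynomial $\tilde\varphi$ with the parity of $\varphi$, degree $O(L\log(Lm))$ and coefficients $O(L)$, such that $\norm{\tilde\varphi(\ad_H)-\varphi(\ad_H)}\le1/m$ for all these $H$.
\end{lemma}
The proof is in Appendix~\ref{app:ad}. These two functions describe how a polar decomposition moves.

\begin{lemma}\label{lem:polarode}
Let $G$ be invertible, and write $Ge^{sZ}=U(s)e^{H(s)}$ with $U(s)$ unitary and $H(s)$ Hermitian. Then $\dot H=f_1(H)$ and $\dot U=Uf_2(H)$, where, with $x=\ad_H$,
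\begin{equation}\label{eq:polarode}
f_1(H)=(x\coth x)\Re Z+\I x\Im Z,\qquad f_2(H)=\tanh(x/2)\Re Z+\I\Im Z .
\end{equation}
\end{lemma}
\begin{proof}
Differentiation gives $e^xZ=U^{-1}\dot U+\frac{e^x-1}{x}\dot H$. Real even functions of $x$ preserve Hermitian matrices, and real odd functions send them to anti-Hermitian ones. The Hermitian part of the right side is therefore $\frac{\sinh x}{x}\dot H$. So the equation has only one solution with $\dot H$ Hermitian and $U^{-1}\dot U$ anti-Hermitian. The pair \eqref{eq:polarode} is such a solution, because $\tanh(x/2)+(e^x-1)\coth x=e^x$.
\end{proof}

\section{A cost calculus for switched evolutions}\label{sec:cost}
Our constructions nest product formulas to depth about $\log T$. A direct implementation would lose a power of the inverse precision at every level. In this section we introduce a cost for which each level loses only a constant.

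Fix a set $\mathcal C$ of inputs. A \emph{function} assigns to every input in $\mathcal C$ a matrix of the same size. Its norm is the supremum over $\mathcal C$, so all approximations below are uniform in the input.

\begin{definition}\label{def:cost}
For a unitary-valued function $V$, the cost $\nuu(V)$ is the infimum of all $\nu>0$ such that, for every $\eta>0$, some control satisfies
\[
|\gamma|\le(\nu/\eta)^5,\qquad\norm{U_\gamma-V}\le\eta .
\]
For a Hermitian-valued function $Z$, the cost $\nu(Z)$ is the infimum of all $\nu>0$ such that, for every $\eta>0$ and $s\in(0,1]$, some control satisfies
\[
|\gamma|\le(\nu/\eta)^5,\qquad\norm{U_\gamma-e^{-\I sZ}}\le s\eta .
\]
For a general function $Z$, put $\nu(Z)=\max\{\nu(\Re Z),\nu(\Im Z)\}$.
\end{definition}
For a list of functions, $\nu(\cdot,\dots,\cdot)$ is the largest of their costs, where $\nuu$ is used for the entries introduced as unitaries.

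\begin{lemma}\label{lem:basic}
Let $Z,Z_m$ be Hermitian functions, and let $V,V_j$ be unitary functions.
\begin{enumerate}
\item[(a)] $\nu(A_j)\le2$.
\item[(b)] For real $t$, $\nu(tZ)\le|t|\nu(Z)$ if $|t|\le1$, and $\nu(tZ)\le4t^2\nu(Z)$ otherwise.
\item[(c)] $\nuu(e^{-\I Z})\le\nu(Z)$, $\nuu(V^\dagger)=\nuu(V)$, and $\nuu(V_1\cdots V_m)\le m^2\max_j\nuu(V_j)$.
\item[(d)] If $\norm Z\le1$, then $\nu(VZV^\dagger)\le C\nu(V,Z)$.
\item[(e)] If $\norm{Z_m-Z}\to0$, then $\nu(Z)\le2\sup_m\nu(Z_m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use one exact piece if $\eta\le1$ and the empty control otherwise. Reversing a control and changing its signs inverts its unitary. For $0<t\le1$, apply the definition with $(st,\eta/t)$ in place of $(s,\eta)$. For a product of $m$ factors, approximate each with $\eta/m$ in place of $\eta$. This proves (c), and also (b) with $m=\lceil|t|\rceil$.

For (d), approximate $V$ by $\tilde V$ within $\eta/4$, and $e^{-\I sZ}$ by $\tilde U$ within $s\eta/2$. Since $\norm{e^{-\I sZ}-I}\le s$, the product $\tilde V\tilde U\tilde V^\dagger$ is within $s\eta$ of $Ve^{-\I sZ}V^\dagger$. For (e), choose $m$ with $\norm{Z_m-Z}\le\eta/2$.
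\end{proof}

The next lemma is the main point of the definition.

\begin{lemma}\label{lem:key}
Let $Z_1,Z_2$ be Hermitian functions of norm at most $1$, and let $F$ be $Z_1+Z_2$ or $-\I[Z_1,Z_2]$. Then $\nu(F)\le C\nu(Z_1,Z_2)$.
\end{lemma}
\begin{proof}
Fix $s\in(0,1]$, $\eta>0$ and $\nu>\nu(Z_1,Z_2)$. Let $r$ range over $4,8,16,\dots$. In the two cases, put respectively
\[
P_r=\big(e^{-\I sZ_1/r}e^{-\I sZ_2/r}\big)^r,\qquad
P_r=\big(e^{-\I Z_1/r}e^{-\I sZ_2/r}e^{\I Z_1/r}e^{\I sZ_2/r}\big)^{r^2}.
\]
For \emph{arbitrary complex} matrices $Z_1,Z_2$ of norm at most $4$, Taylor expansion gives $\norm{P_r-e^{-\I sF}}\le Cs/r$ and $\norm{P_r^{\pm1}}\le C$. In the second case this uses
\[
\norm{e^ae^be^{-a}e^{-b}-e^{[a,b]}}\le C\norm a\norm b(\norm a+\norm b)\qquad(\norm a,\norm b\le1).
\]

Set $Q_4=P_4$ and $Q_r=P_{r/2}^{-1}P_r$ for $r\ge8$. Then $e^{-\I sF}=Q_4Q_8Q_{16}\cdots$ and $\norm{Q_r-I}\le Cs/r$. Since $Q_r$ is holomorphic in $(Z_1,Z_2)$, Cauchy's estimate shows that it is $(Cs/r)$-Lipschitz on pairs of norm at most $3$. Moreover, $Q_r$ is a word of at most $Cr^2$ letters in $e^{\pm\I t_1Z_1}$ and $e^{\pm\I t_2Z_2}$. Here $t_2=s/r$, and $t_1$ is $s/r$ in the first case and $1/r$ in the second.

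We implement the factors $Q_r$ with decreasing accuracy. Let $\eta_r=c\eta\sqrt r$. If $\eta_r<1$, choose for $i=1,2$ a control of length at most $(\nu/\eta_r)^5$ whose unitary is within $t_i\eta_r$ of $e^{-\I t_iZ_i}$. Both unitaries lie within $\frac12$ of $I$, where the logarithm is $2$-Lipschitz. Hence the control equals $e^{-\I t_i\tilde Z_i}$ for a Hermitian function $\tilde Z_i$ with $\norm{\tilde Z_i-Z_i}\le2\eta_r$ and $\norm{\tilde Z_i}\le3$. If $\eta_r\ge1$, use the empty control. The same bounds then hold with $\tilde Z_i=0$.

Substitute this \emph{same} control, or its inverse, for every occurrence of the corresponding letter in $Q_r$. The result is exactly $Q_r(\tilde Z_1,\tilde Z_2)$, so its error is at most $Cs\eta_r/r$. Only finitely many of these words are nonempty. All factors are unitary, so the error of their product is at most $Cc\,s\eta\sum_rr^{-1/2}\le s\eta$ for small $c$. The total length is at most
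\[
\sum_rCr^2\Big(\frac{\nu}{c\eta\sqrt r}\Big)^5\le\Big(\frac{C\nu}{\eta}\Big)^5.\qedhere
\]
\end{proof}

A \emph{circuit} is a computation whose gates are $a_1Z_1+a_2Z_2$ with $a_i\in\CC$, $Z^\dagger$, $[Z_1,Z_2]$, $VZV^\dagger$, $V_1V_2$, $V^\dagger$, and $e^{-\I Z}$ for Hermitian $Z$. Here $V,V_i$ are unitary values. We may split each non-unitary operand into Hermitian parts and rescale them to norm at most $1$. Lemmas~\ref{lem:basic} and \ref{lem:key} then give the following rule.

\begin{cor}\label{cor:circuit}
If all scalars and values in a circuit of depth $d$ are bounded by $b\ge2$, then its outputs cost at most $b^{Cd}$ times the largest cost of its inputs.
\end{cor}

We also need some infinite Lie series. All logarithms are principal.

\begin{lemma}\label{lem:series}
There is an absolute constant $\theta>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $\norm{Z_1},\norm{Z_2}\le8\theta$, then $\nu(\log(e^{Z_1}e^{Z_2}))\le C\nu(Z_1,Z_2)$.
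\item[(b)] If $\norm{Z_1}\le L$ and $\norm{Z_2}\le b$ with $L,b\ge2$, then $\nu(e^{Z_1}Z_2e^{-Z_1})\le b^Ce^{CL}\nu(Z_1,Z_2)$.
\item[(c)] If $\norm{Z_j}\le\theta$ and $\norm{e^{Z_j}\cdots e^{Z_1}-I}\le\theta$ for $1\le j\le m$, then
\[
\nu\big(\log(e^{Z_m}\cdots e^{Z_1})\big)\le(2m)^C\nu(Z_1,\dots,Z_m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $Z_i=8\theta Z_i'$ and $\nu'=\nu(Z_1',Z_2')$. By Dynkin's formula, the degree-$d$ term $F_d$ of the Baker--Campbell--Hausdorff series is a combination of at most $2^d$ nested commutators with coefficients bounded by $C^d$. Thus $F_d=(C\theta)^dF_d'$, where $F_d'$ is computed from $Z_1',Z_2'$ by a circuit of depth $O(d)$ with scalars and values bounded by $2$. For small $\theta$, this gives $\norm{F_d}\le(C\theta)^d$ and $\nu(F_d)\le(C\theta)^d\nu'$.

Bracket a partial sum as $F_1+(F_2+(F_3+\cdots))$. The term $F_d$ passes through at most $d$ additions, so the partial sum costs at most $\max_dC^d\nu(F_d)\le\nu'$ for small $\theta$. Lemma~\ref{lem:basic}(b) and (e) finish the proof.

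(b) The same argument applies to the series $e^{\ad_{Z_1}}Z_2$ when both norms are at most $8\theta$. In general, scale $Z_2$ by $\theta e^{-2L}/b$, conjugate $q=\lceil L/\theta\rceil$ times by $e^{Z_1/q}$, and scale back.

(c) Every product of consecutive factors is within $3\theta$ of $I$, so its logarithm has norm at most $6\theta$. Apply (a) along a balanced binary tree.
\end{proof}

\section{LCHS for non-dissipative dynamics}\label{sec:ode}
Suppose that a propagator has the polar decomposition $Ue^H$. Applying \eqref{eq:all} to $e^H$, after a shift, writes it as a combination of the unitaries $Ue^{-\I uH}$ with weight equal to its norm. It therefore suffices to show that $U$ and $H$ have small cost.

We compute them by merging adjacent time intervals. To keep the loss per merge independent of the final precision, we use \emph{exact} factorizations $Ue^He^E$, where $E$ is a small remainder whose cost is also tracked.

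\begin{lemma}\label{lem:absorb}
Let $L\ge2$ and $0<\beta\le\beta_L:=cL^{-2}$. Let $H,Z$ be functions with $H$ Hermitian, $\norm H\le L$ and $\norm Z\le\beta$. Then
\[
e^He^Z=Ue^{H'}e^E,\qquad\norm E\le\beta/8,\qquad\nu(U,H',E)\le e^{\poly(L)}\nu(H,Z),
\]
for some unitary function $U$, Hermitian function $H'$ and function $E$.
\end{lemma}
\begin{proof}
Write $e^He^{sZ}=U(s)e^{H(s)}$ for $0\le s\le1$, so that $\norm{H(s)}\le L+\beta$. By Lemma~\ref{lem:ad}, the maps $f_1,f_2$ of \eqref{eq:polarode} are bounded by $\ell:=CL^2\beta$ and are $\ell$-Lipschitz on the Hermitian ball of radius $2L$. We choose the constants so that $2\beta\le\ell\le\frac14$. Choose an integer $m=O(L^2e^{4L})$ with
\begin{equation}\label{eq:m}
e^{4L}\ell/m\le\beta/100 .
\end{equation}
Let $\tilde f_1,\tilde f_2$ be obtained from the polynomials of Lemma~\ref{lem:ad}. They are within $\beta/m$ of $f_1,f_2$, and their values are respectively Hermitian and anti-Hermitian.

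\textbf{Part 1: Approximate polar factors.}
Start from $H_j=H$ for $0\le j\le m$, and iterate simultaneously
\[
H_j\ \leftarrow\ H+\frac1m\sum_{l<j}\tilde f_1(H_l).
\]
The iterates stay within $\frac12$ of $H$. The error $\Delta=\max_j\norm{H_j-H(j/m)}$ is initially at most $\ell$, and one round replaces it by at most $\ell\Delta+(\ell^2+\beta)/m\le\Delta/4+\ell/m$. After $O(\log m)$ rounds, $\Delta\le2\ell/m$.

Put $\Omega_j=\tilde f_2(H_j)/m$ and $U_j=e^{\Omega_0}\cdots e^{\Omega_{j-1}}$. Then $\norm{\Omega_j}$, $\norm{H_{j+1}-H_j}$ and $\norm{U_j-U(j/m)}$ are all at most $2\ell/m$. These functions are computed from $H$ and $Z$ by a circuit of depth $\poly(L)$ with scalars and values bounded by $e^{\poly(L)}$. By Corollary~\ref{cor:circuit}, they satisfy the claimed cost bound.

\textbf{Part 2: The exact remainder.}
Let $G_j=e^{-H_j}U_j^{-1}e^He^{jZ/m}$. Part 1 and \eqref{eq:m} give $\norm{G_j-I}\le\beta/25$. We take $U=U_m$, $H'=H_m$ and $E=\log G_m$. It remains to bound $\nu(E)$. We have
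\[
G_j=D_{j-1}\cdots D_0\,e^{jZ/m},\qquad D_j=\big(e^{-H_{j+1}}e^{H_j}\big)\exp\big(-e^{-H_j}\Omega_je^{H_j}\big).
\]
Fix $j$, let $q=\lceil L/\theta\rceil$, and put $B_l=e^{-lH_{j+1}/q}e^{lH_j/q}$ for $0\le l\le q$. Then $B_{l+1}=e^{F_l}B_l$ with
\[
F_l=e^{-lH_{j+1}/q}\,\log\big(e^{-H_{j+1}/q}e^{H_j/q}\big)\,e^{lH_{j+1}/q}.
\]
By \eqref{eq:m}, the functions $F_l$, $B_l-I$, $e^{-H_j}\Omega_je^{H_j}$, $D_j-I$ and $D_{j-1}\cdots D_0-I$ all have norm $O(\beta)$. This is below $\theta/2$ if the constant in $\beta_L$ is small. Lemma~\ref{lem:series} now bounds in turn the costs of $F_l$, $\log B_q$, $\log D_j$, $\log(D_{m-1}\cdots D_0)$ and $E$. Each of these five steps loses a factor of at most $e^{CL}$.
\end{proof}

\begin{prop}\label{prop:polar}
Let $Z_1,\dots,Z_n$ be functions of norm at most $1$. Suppose that $\Phi_j=e^{Z_j}\cdots e^{Z_1}$ satisfies $\norm{\Phi_j^{\pm1}}\le K$ for all $j$. For every $\delta\in(0,\frac12)$ there are functions $U$ (unitary), $H$ (Hermitian) and $E$ with
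\[
\Phi_n=Ue^He^E,\qquad\norm E\le\delta,\qquad\nu(U,H,E)\le(n/\delta)^{\polylog K}\nu(Z_1,\dots,Z_n).
\]
\end{prop}
\begin{proof}
Let $L=4\log K+4$, $\beta=\beta_L$ and $q=\lceil4L/\beta\rceil$. Call $(U,H,E)$ a \emph{factorization} of $G$ if $G=Ue^He^E$ and $\norm E\le\beta/8$. Any factorization has $\norm H\le\log\max\norm{G^{\pm1}}+1$. Provided $\norm H\le L$, we can update it in two ways.
\begin{itemize}
\item If $V$ is unitary, then $(UV,V^\dagger HV,V^\dagger EV)$ is a factorization of $GV$.
\item If $\norm Z\le\beta/4$, then $Z'=\log(e^Ee^Z)$ has norm at most $\beta$. Applying Lemma~\ref{lem:absorb} to $e^He^{Z'}$ gives a factorization of $Ge^Z$.
\end{itemize}
Each update multiplies the largest cost involved by at most $e^{\poly(L)}$.

Starting from $(I,0,0)$, we factorize each $e^{Z_j}=(e^{Z_j/q})^q$ in $q$ updates. Next, suppose that $G_1,G_2$ are adjacent products of consecutive factors, with known factorizations. They satisfy $\norm{G_i^{\pm1}}\le K^2$. We factorize
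\[
G_1G_2=G_1U_2(e^{H_2/q})^qe^{E_2}
\]
in $q+2$ updates. All intermediate products and their inverses have norm at most $e^2K^4$, so the condition $\norm H\le L$ holds throughout. A merge therefore loses a factor $e^{\poly(L)}$.

Merging along a balanced tree factorizes $\Phi_n$ with a total loss of $(2n)^{\poly(L)}$. Finally, apply Lemma~\ref{lem:absorb} to $e^He^E$ repeatedly, with the parameters $\beta/8,\beta/8^2,\dots$. After $O(\log(1/\delta))$ applications, the remainder has norm at most $\delta$.
\end{proof}

\begin{prop}\label{prop:lchs}
In the setting of Proposition~\ref{prop:polar}, suppose $\norm{\Phi_n}\le\alpha$, and let $\epsilon\in(0,\frac12)$. There is a switched formula with $O(\epsilon^{-2}(1+\log K))$ terms that approximates $\Phi_n$ within $\alpha\epsilon$ and has
\[
\lambda\le\alpha,\qquad R\le(n/\epsilon)^{\polylog K}\nu(Z_1,\dots,Z_n)^5 .
\]
\end{prop}
\begin{proof}
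We may assume $K^{-1}\le\alpha\le K$. Apply Proposition~\ref{prop:polar} with $\delta=\epsilon/20$, and put $a=\log\alpha+\delta$. Since $\norm{e^H}=\norm{\Phi_ne^{-E}}\le e^a$, we have $H\preceq aI$. The Fourier transform of the Cauchy density and the spectral theorem give
\[
\alpha\int_\RR\frac{e^{\I ua}}{\pi(1+u^2)}\,Ue^{-\I uH}\rd u=\alpha Ue^{H-aI}=e^{-\delta}\Phi_ne^{-E}.
\]
The right side is within $3\delta\alpha$ of $\Phi_n$.

Restrict the integral to $|u|\le1/\delta$. Cut this range into intervals of length at most $\delta/(2\log K+2)$, and move the Cauchy mass of each interval to one of its points. Since $\norm{H-aI}\le2\log K+2$, each of these two steps adds an error of at most $\delta\alpha$. By Lemma~\ref{lem:basic}, $\nuu(Ue^{-\I uH})\le C\delta^{-2}\nu(U,H)$ at every node. Replace this unitary by a control with error at most $\delta$ and length at most $(C\delta^{-3}\nu(U,H))^5$. The total error is at most $6\delta\alpha$, and the weight is at most $\alpha$.
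\end{proof}

\begin{theorem}\label{thm:ode}
Let $n,K\ge1$, $\alpha>0$ and $\epsilon\in(0,\frac12)$. There is a switched formula with $O(\epsilon^{-2}(1+\log K))$ terms and
\[
\lambda\le\alpha,\qquad R\le(n/\epsilon)^{\polylog K}
\]
that has the following property. For every input $(A_1,\dots,A_n)$ such that $\Phi_j=e^{-A_j}\cdots e^{-A_1}$ satisfies $\max_j\norm{\Phi_j^{\pm1}}\le K$ and $\norm{\Phi_n}\le\alpha$,
\[
\Big\lVert\Phi_n-\sum_\gamma w_\gamma U_\gamma\Big\rVert\le\alpha\epsilon .
\]
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the set of all such inputs. Apply Proposition~\ref{prop:lchs} to $Z_j=-A_j$, whose cost is at most $2$.
\end{proof}

Result~\ref{res:1} is the case $n=\lceil T\rceil$, $A_j=(T/n)A$.

\begin{remark}
Let $\dot\Phi=-A(t)\Phi$ and $\Phi(0)=I$ on $[0,T]$, where $A$ is $\ell$-Lipschitz, $\norm{A(t)}\le1$ and $\norm{\Phi(t)^{\pm1}}\le K$. Freeze $A$ on $n\ge T$ equal intervals. The new propagator is $\Phi(t)G(t)$, where $G$ has a generator of norm at most $K^2\ell T/n$. Hence $n=O(1+T+K^2\ell T^2/\epsilon)$ gives $\norm{G^{\pm1}-I}\le\epsilon$. Theorem~\ref{thm:ode} then applies, and for fixed $K$ the length is polynomial in $T$, $\ell$ and $1/\epsilon$.
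\end{remark}

The bound on the inverses can be dropped at the price of an arbitrarily small loss in the growth rate.

\begin{cor}\label{cor:onesided}
Let $K\ge1$, $\omega\in\RR$, $\delta\in(0,1]$ and $\epsilon\in(0,\frac12)$. Put $m=\lceil(1+\log K)/\delta\rceil$ and $\lambda_0=Ke^{(\omega+\delta)n}$. There is a switched formula with $\lambda\le\lambda_0$ and $R\le(n/\epsilon)^{\poly(m)}$ that approximates $\Phi_n$ within $\lambda_0\epsilon$ for every input with
\[
\norm{e^{-A_j}\cdots e^{-A_{i+1}}}\le Ke^{\omega(j-i)},\qquad0\le i<j\le n .
\]
\end{cor}
\begin{proof}
Cut the product into $\lceil n/m\rceil$ windows of at most $m$ factors. Inside a window, all partial products and their inverses have norm at most $e^m$. To a window with $m'$ factors, apply Theorem~\ref{thm:ode} with $\alpha=Ke^{\omega m'}$ and relative error $\epsilon/n$. Multiply the resulting formulas, and use $K^{\lceil n/m\rceil}\le Ke^{\delta n}$.
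\end{proof}

\section{LCHS-based eigenvalue transformation on the spectrum}\label{sec:spec}
In this section $\mathcal C=\mathcal C_\kappa$ is the set of matrices $A=VDV^{-1}$ with $D$ diagonal, $\norm A\le1$ and $\norm V\norm{V^{-1}}\le\kappa$. As usual, $f(A)=Vf(D)V^{-1}$. Put $L=2+\log\kappa$.

We will construct a similarity $S$ of small cost that makes $B=SAS^{-1}$ almost normal. Plane waves of $B$ are then close to unitary evolutions, and Proposition~\ref{prop:lchs} lets us undo the similarity without paying for it in the weight. For a matrix $B$, define
\[
M_B=\tfrac12[B,B^\dagger],\qquad\cL_B=\ad_{\Re B}^2+\ad_{\Im B}^2 .
\]
We drop the subscript when it is clear. Direct expansion gives
\begin{equation}\label{eq:lap}
\ad_B\ad_{B^\dagger}=\cL+\ad_M,\qquad\ad_{B^\dagger}\ad_B=\cL-\ad_M .
\end{equation}

\subsection{Making the matrix almost normal}
For invertible $S$ and $\tau>0$, let
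\[
B=SAS^{-1},\qquad H=\tfrac12\log(SS^\dagger),\qquad F_\tau(S)=\tau M_B+H .
\]
We increase $\tau$ while keeping $\norm{F_\tau(S)}\le1$. The first lemma shows that this controls both $S$ and $M_B$.

\begin{lemma}\label{lem:max}
If $A\in\mathcal C_\kappa$ and $\norm{F_\tau(S)}\le1$, then $\norm H\le L$ and $\norm{M_B}\le(L+1)/\tau$.
\end{lemma}
\begin{proof}
Scale $V$ so that $\kappa^{-1}I\preceq VV^\dagger\preceq\kappa I$, and let $H_*=\frac12\log(SVV^\dagger S^\dagger)$. The logarithm is operator monotone, so $\norm{H_*-H}\le\frac12\log\kappa$. The polar decomposition of $SV$ shows that $B=e^{H_*}Ne^{-H_*}$ with $N$ normal.

Let $\psi$ be a unit eigenvector for the largest eigenvalue $w$ of $H_*$. Then
\[
\norm{B\psi}=\norm{e^{H_*-w}N\psi}\le\norm{N\psi}=\norm{N^\dagger\psi}\le\norm{e^{w-H_*}N^\dagger\psi}=\norm{B^\dagger\psi}.
\]
Thus $\psi^\dagger M\psi\ge0$. It follows that $\psi^\dagger H\psi\le1$ and $w\le1+\frac12\log\kappa$. For the smallest eigenvalue the inequalities are reversed. Hence $\norm{H_*}\le1+\frac12\log\kappa$ and $\norm H\le L$. The bound on $M=(F_\tau(S)-H)/\tau$ follows.
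\end{proof}

The second lemma treats $\cL$ as a Laplacian at scales where $M$ is negligible. It is proved in Appendix~\ref{app:dirac}.

\begin{lemma}\label{lem:dirac}
There is an absolute constant $c_0>0$ such that the following hold whenever $m>0$ and $\norm{M_B}\le c_0m^2$.
\begin{enumerate}
\item[(a)] $\norm{[B,Z]}\le Cm^{-1}\norm{(m^2+\cL_B)Z}$ for every matrix $Z$.
\item[(b)] Let $B,F$ be functions, and let $\norm B$, $\norm F$, $m$ and $1/m$ be at most $b\ge2$. Then some function within $1/b$ of $(m^2+\cL_B)^{-1}F$ has cost at most $e^{\polylog b}\nu(B,F)$.
\end{enumerate}
\end{lemma}

We can now analyze one damped Newton step. Fix $r=\lceil C_1L^4\rceil$ with a large absolute constant $C_1$, and put $a=2r+1$.

\begin{lemma}\label{lem:newton}
There is an absolute constant $\xi\in(0,1)$ with the following property. If $A\in\mathcal C_\kappa$ and $F=F_\tau(S)$ has norm at most $1$, then the Hermitian matrix $Z=-\xi(a+\tau\cL_B)^{-1}F$ satisfies
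\[
\norm Z\le\frac\xi a,\qquad\norm{F_\tau(e^ZS)}\le1-\frac{\xi}{4a}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:markov}, $\norm Z\le\xi/a$, and hence $\norm{\cL Z}\le2\xi/\tau$. Lemma~\ref{lem:max} gives $\norm M\le c_0m^2$ for $m^2=a/\tau$. By Lemma~\ref{lem:dirac}(a) and \eqref{eq:lap},
\[
g:=\norm{[B,Z]}=\norm{[B^\dagger,Z]}\le\frac{C\xi}{\sqrt{a\tau}},\qquad\norm{[B^\dagger,[B,Z]]}\le\frac{C\xi}{\tau}.
\]
Mark the quantities attached to $e^ZS$ by a subscript $+$. The difference $\Delta=B_+-B=\sum_{j\ge1}\ad_Z^jB/j!$ has norm at most $Cg$, and
\[
M_+=M+\Re[\Delta,B^\dagger]+\tfrac12[\Delta,\Delta^\dagger].
\]
The term $j=1$ contributes $\cL Z$ to $\Re[\Delta,B^\dagger]$. For $j\ge2$, the Leibniz rule gives
\[
\norm{[B^\dagger,\ad_Z^jB]}\le(2\norm Z)^{j-1}\frac{C\xi}\tau+2(j-1)(2\norm Z)^{j-2}g^2 .
\]
Summing over $j$, we get $\tau\norm{M_+-M-\cL Z}\le C\xi^2/a$.

Let $\Theta=x\coth x$ with $x=\ad_H$. Apply Lemma~\ref{lem:polarode} to $G=S^\dagger$. Together with Lemma~\ref{lem:ad}, it gives $\norm{H_+-H-\Theta Z}\le CL^4\norm Z^2\le C\xi^2/a$. Since $F+(\tau\cL+\Theta)Z=(1-\xi)F-(a-\Theta)Z$, we obtain
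\begin{equation}\label{eq:newton}
\norm{F_+}\le1-\xi+\frac\xi a\norm{a-\Theta}+\frac{C\xi^2}a .
\end{equation}
The maps $P_j=\pi^2j^2(\pi^2j^2+x^2)^{-1}$ are contractions by \eqref{eq:markov}. The expansion $x\coth x=1+2\sum_{j\ge1}x^2/(x^2+\pi^2j^2)$ gives
\[
a-\Theta=2\sum_{j\le r}P_j-2\sum_{j>r}\frac{x^2P_j}{\pi^2j^2},\qquad\norm{a-\Theta}\le2r+\frac{8L^2}{\pi^2r}\le a-\frac12 .
\]
So \eqref{eq:newton} is at most $1-\xi/(2a)+C\xi^2/a$, which proves the claim for small $\xi$.
\end{proof}

\begin{prop}\label{prop:normal}
For every $\tau\ge2$ there are $n\le\polylog(\kappa\tau)$ Hermitian functions $Z_1,\dots,Z_n$ on $\mathcal C_\kappa$, of norm at most $1$, such that $S_j=e^{Z_j}\cdots e^{Z_1}$ and $B=S_nAS_n^{-1}$ satisfy
\[
\norm{S_j^{\pm1}}\le e^L,\qquad\norm{M_B}\le\frac{L+1}\tau,\qquad\nu(Z_1,\dots,Z_n,B)\le e^{\polylog(\kappa\tau)} .
\]
\end{prop}
\begin{proof}
Let $\tau_j=\big(1+\frac{\xi}{8a(L+1)}\big)^j$, and let $n=O(L^5\log\tau)$ be the first index with $\tau_n\ge\tau$. We maintain $\norm{F_{\tau_j}(S_j)}\le1$. This holds for $S_0=I$. By Lemma~\ref{lem:max}, it implies the first two conclusions.

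Given $S_j$, take for $Z_{j+1}$ a Hermitian function within $\delta$ of the Newton step of Lemma~\ref{lem:newton}. Since $\norm{S_j^{\pm1}}\le e^L$, the map $Z\mapsto F_{\tau_j}(e^ZS_j)$ is $\poly(\kappa\tau)$-Lipschitz on the unit ball. So some $\delta=1/\poly(\kappa\tau)$ ensures
\[
\norm{F_{\tau_j}(S_{j+1})}\le1-\frac\xi{8a}.
\]
By Lemma~\ref{lem:max}, replacing $\tau_j$ by $\tau_{j+1}$ increases this norm by at most $\xi/(8a)$. This restores the invariant.

It remains to choose $Z_{j+1}$ with small cost. Write $B_j,H_j$ for the functions attached to $S_j$, and let $\nu_j=\nu(Z_1,\dots,Z_j,B_j)$, so that $\nu_0\le2$. Apply Proposition~\ref{prop:polar} to $S_j^\dagger=e^{Z_1}\cdots e^{Z_j}$, with $K=e^{2L}$ and a remainder of norm at most $\delta'$. Its Hermitian factor $\tilde H$ satisfies $e^{2H_j}=e^{E^\dagger}e^{2\tilde H}e^E$, so $\norm{\tilde H-H_j}\le\poly(\kappa)\delta'$.

Now apply Lemma~\ref{lem:dirac}(b) to $\tau_jM_{B_j}+\tilde H$ with $m^2=a/\tau_j$, multiply by $-\xi/\tau_j$, and take the Hermitian part. If $1/\delta'$ and $b$ are large enough polynomials in $\kappa\tau$, this is a valid choice of $Z_{j+1}$. Lemma~\ref{lem:series}(b) bounds the cost of $B_{j+1}=e^{Z_{j+1}}B_je^{-Z_{j+1}}$. Altogether $\nu_{j+1}\le e^{\polylog(\kappa\tau)}\nu_j$, and there are $\polylog(\kappa\tau)$ steps.
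\end{proof}

\subsection{Plane waves of a diagonalizable matrix}
We need the following quantitative relative of the Fuglede--Putnam theorem.

\begin{lemma}\label{lem:fuglede}
Let $B=GDG^{-1}$ with $D$ diagonal, $\norm D\le1$ and $\norm G\norm{G^{-1}}\le\chi$. Put $B^\sharp=GD^\dagger G^{-1}$. If $\norm{M_B}\le\eta$ with $0<\eta\le1$, then $\norm{B^\dagger-B^\sharp}\le10\chi\eta^{1/3}$.
\end{lemma}
\begin{proof}
Scale $G$ so that $Q=GG^\dagger$ satisfies $I\preceq Q\preceq\chi^2I$. Let $\Gamma=B^\dagger-B^\sharp$. Then $\norm\Gamma\le2\chi$ and $[B,\Gamma]=2M$. Since $B^\sharp Q=QB^\dagger$, we have $[B^\dagger,Q]=\Gamma Q$ and $[B,Q]=-Q\Gamma^\dagger$. By \eqref{eq:lap},
\[
\cL Q=MQ+QM-\Gamma Q\Gamma^\dagger,\qquad\cL\Gamma=2[B^\dagger,M]+[M,\Gamma].
\]
Let $m=\eta^{1/3}$ and $\cR=m^2(m^2+\cL)^{-1}$, so that $\cR\cL=m^2(I-\cR)$. A unital completely positive map satisfies $\cR(\Gamma)\cR(\Gamma)^\dagger\preceq\cR(\Gamma\Gamma^\dagger)$ \cite{Cho74}. By \eqref{eq:markov} and the first identity,
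\[
\norm{\cR\Gamma}^2\le\norm{\cR(\Gamma Q\Gamma^\dagger)}\le2\chi^2(\eta+m^2)\le4\chi^2m^2 .
\]
The second identity gives $\norm{\Gamma-\cR\Gamma}\le m^{-2}\norm{\cL\Gamma}\le8\chi m$. Add the two bounds.
\end{proof}

\begin{theorem}\label{thm:spec}
Let $\kappa,\varrho\ge1$ and $\epsilon\in(0,\frac12)$. Let $h$ be given by \eqref{eq:h}, with $\mu$ supported in $\{u^2+v^2\le\varrho^2\}$. There is a switched formula with
\[
\lambda\le\kappa\norm h_W,\qquad R\le\exp\big(\polylog(\kappa\varrho/\epsilon)\big)
\]
such that, for every $A\in\mathcal C_\kappa$ and every $f:\spec(A)\to\CC$,
\[
\Big\lVert f(A)-\sum_\gamma w_\gamma U_\gamma\Big\rVert\le\kappa\max_{z\in\spec(A)}|f(z)-h(z)|+\epsilon\norm h_W .
\]
\end{theorem}
\begin{proof}
Since $\norm{f(A)-h(A)}\le\kappa\max_{\spec(A)}|f-h|$, we may assume $f=h$. For $\zeta=u+\I v$, let $e_\zeta(x+\I y)=e^{-\I(ux+vy)}$. The map $\zeta\mapsto e_\zeta(A)$ is $\kappa$-Lipschitz. So we can replace $\mu$ by a finitely supported measure on the same disc, with no larger total variation, at an error of $\epsilon\norm h_W/2$. It suffices to approximate each $e_\zeta(A)$, $|\zeta|\le\varrho$, within $\epsilon/2$ and with weight at most $\kappa$.

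Take $S=S_n$ and $B$ from Proposition~\ref{prop:normal}. The eigenvector matrix $SV$ of $B$ has condition number at most $\chi=\kappa e^{2L}$. We have $e_\zeta(B)=e^{-\I J^\sharp}$ with $J^\sharp=(\bar\zeta B+\zeta B^\sharp)/2$, and $\norm{e^{-\I sJ^\sharp}}\le\chi$ for real $s$. Let $J=\Re(\bar\zeta B)$ and $\Psi=S^{-1}e^{-\I J}S$. For $\tau\ge L+1$, Duhamel's formula and Lemma~\ref{lem:fuglede} give
\[
\norm{e_\zeta(A)-\Psi}\le e^{2L}\chi\norm{J-J^\sharp}\le5e^{2L}\chi^2\varrho\Big(\frac{L+1}\tau\Big)^{1/3}.
\]
This is at most $\epsilon/8$ for some $\tau=\poly(\kappa\varrho/\epsilon)$. In particular, $\norm\Psi\le\alpha:=\kappa+\epsilon/8$.

Split $e^{-\I J}$ into $\lceil\varrho e^{2L}\rceil$ equal factors. Then $\Psi$ is a product of $2n+\lceil\varrho e^{2L}\rceil$ exponentials of functions of norm at most $1$ and cost at most $e^{\polylog(\kappa\varrho/\epsilon)}$. Its partial products and their inverses have norm at most $e^{3L}$. Proposition~\ref{prop:lchs} gives a formula for $\Psi$ with weight at most $\alpha$, error at most $\epsilon/8$ and the claimed length. Multiplying this formula by $\kappa/\alpha$ adds an error of at most $\epsilon/8$.
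\end{proof}

\begin{remark}
The factor $\kappa$ in the weight cannot be lowered. The matrix $A=\left(\begin{smallmatrix}0&1\\\kappa^{-2}&0\end{smallmatrix}\right)$ lies in $\mathcal C_\kappa$, and $\norm{e_\zeta(A)}=\kappa$ for $\zeta=\pi\kappa/2$, while $\norm{e_\zeta}_W=1$.
\end{remark}

\begin{cor}
Let $\kappa,T\ge1$, $\delta\in(0,1]$ and $\epsilon\in(0,\frac12)$. Switched formulas approximate the following within $\epsilon$.
\begin{enumerate}
\item[(a)] $e^{-TA}$, for all $A\in\mathcal C_\kappa$ with spectrum in $\{\Re z\ge0\}$, with $\lambda\le\kappa$ and $R\le e^{\polylog(\kappa T/\epsilon)}$.
\item[(b)] $A^{-1}$, for all $A\in\mathcal C_\kappa$ with spectrum in $\{|z|\ge\delta\}$, with $\lambda\le C\kappa/\delta$ and $R\le e^{\polylog(\kappa/(\delta\epsilon))}$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), use $e^{-T|x|-\I Ty}$, which has Wiener norm $1$. For (b), fix a smooth function $h_1$ on $\CC$ that equals $1/z$ for $|z|\ge1$. It vanishes at infinity, and $\partial h_1/\partial\bar z$ is smooth and compactly supported. Its Fourier transform is therefore a function bounded by $C|\zeta|^{-1}(1+|\zeta|)^{-2}$. Use $\delta^{-1}h_1(z/\delta)$, which has Wiener norm $O(1/\delta)$. In both cases, truncating the Fourier measure at a polynomially large radius changes the function by at most $\epsilon/(2\kappa)$. Now apply Theorem~\ref{thm:spec}.
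\end{proof}

\section{Necessity of switching}\label{sec:lower}
We construct a chain along which $e^{-TA}$ carries amplitude ballistically, although every Hamiltonian $uX+vY$ is blocked at every energy.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $T\ge80k$. There is a tridiagonal matrix $A\in\mathcal C_9$ with purely imaginary spectrum, and hence with $\norm{e^{tA}}\le9$ for all real $t$, that has the following property. Every switched formula with at most $k$ pieces per term that approximates $e^{-TA}$ within $\frac1{10}$ satisfies $\Lambda=\lambda R\ge ce^{cT/k}$.
\end{theorem}
The formula may depend on $A$. The proof applies without change to integrals over controls.
\begin{proof}
Let $\ell=4\lfloor T/(80k)\rfloor$. Let $J$ be the adjacency matrix of the path $\{-N,\dots,N\}$, with $N$ large. For $1\le j\le k$, the $j$th block consists of the sites $2\ell(j-1)<x\le2\ell j$. Let $S=\operatorname{diag}(s_x)$, where $s_x$ repeats the pattern $1,9,9,1$ on the second half of every block and equals $1$ elsewhere. Put $A=\frac{\I}{10}SJS^{-1}$. The row and column sums of $SJS^{-1}$ are at most $10$, so $A\in\mathcal C_9$. Let $P_j$ project onto the sites $x\le2\ell j$.

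\textbf{Part 1: The target crosses all blocks.}
Let $t=T/10\ge2\ell k$. On the infinite path, $e^{-\I tJ}e_0$ has Fourier transform $e^{-2\I t\cos p}$. Its position distribution is symmetric, with second moment $2t^2$ and fourth moment $6t^4+2t^2\le8t^4$. The Paley--Zygmund inequality gives $\Pr(x>t)\ge\frac1{16}$. Since $Se_0=e_0$ and $s_x\ge1$, for large $N$ we get
\begin{equation}\label{eq:cross}
\norm{(I-P_k)e^{-TA}P_0}\ge\tfrac15 .
\end{equation}

\textbf{Part 2: One piece does not cross a block.}
Each $uX+vY$ equals $\frac1{10}\sqrt{u^2+v^2}\,J_\phi$ for some $\phi$, where $J_\phi=\Re(e^{\I\phi}SJS^{-1})$ has norm at most $10$. This matrix is tridiagonal with zero diagonal. Its entry on the bond $(x,x+1)$ has modulus
\[
\sqrt{\sinh^2w+\cos^2\phi},\qquad w=\log(s_x/s_{x+1}).
\]
This is at most $1$ if $s_x=s_{x+1}$ (a weak bond) and exceeds $4$ otherwise (a strong bond). The compression of $J_\phi$ to the first half of a block thus has spectrum in $[-2,2]$. On the second half, the strong bonds form a perfect matching and the weak bonds form a matching. That compression has no spectrum in $(-3,3)$.

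Fix a block $j$ and a nonreal $z$. For one of the two halves, the compression $J'$ has spectrum at distance at least $\frac12$ from $z$. For a small absolute $c_1$, conjugation by $\operatorname{diag}(e^{\pm c_1x})$ changes $J'$ by at most $\frac14$. So the two corner entries of $(J'-z)^{-1}$ that join the ends of this half are at most $Ce^{-c_1\ell}$.

Eliminate this half by a Schur complement. On the remaining sites, the resolvent of $J_\phi$ is $(J_{\rm left}\oplus J_{\rm right}-z-\Sigma)^{-1}$. Here $\Sigma$ is supported on the two neighbours of the half, its off-diagonal entries are at most $Ce^{-c_1\ell}$, and $\Im\Sigma/\Im z\succeq0$. The last property also holds for the diagonal part of $\Sigma$. Hence the inverse has norm at most $1/|\Im z|$, both with and without the off-diagonal entries. Without them it does not connect left and right, so the resolvent identity gives
\[
\norm{(I-P_j)(J_\phi-z)^{-1}P_{j-1}}\le Ce^{-c_1\ell}/|\Im z|^2 .
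\]
For $s\ge0$, apply Cauchy's formula on the boundary of the rectangle $|\Re z|\le11$, $|\Im z|\le1/(1+s)$. The vertical sides are at distance at least $1$ from $\spec(J_\phi)$. There the conjugation argument applies to $J_\phi$ itself and gives the bound $Ce^{-c_1\ell}$. We obtain
\begin{equation}\label{eq:block}
\norm{(I-P_j)e^{-\I sJ_\phi}P_{j-1}}\le C(1+s)^2e^{-c_1\ell}.
\end{equation}

\textbf{Part 3: Conclusion.}
Write a term as $U_k\cdots U_1$, padding with identities if needed. Inserting $P_j+(I-P_j)$ after each factor and using \eqref{eq:block} gives
\[
\norm{(I-P_k)U_k\cdots U_1P_0}\le\sum_{j=1}^k\norm{(I-P_j)U_jP_{j-1}}\le CR^2e^{-c_1\ell}.
\]
Comparison with \eqref{eq:cross} yields $\lambda R^2\ge ce^{c_1\ell}$, and also $\lambda\ge\frac1{10}$. Multiply these inequalities and use $\ell\ge T/(40k)$.
\end{proof}

In particular, a formula of cost $\poly(T)$ that is valid for the whole class in Result~\ref{res:1}, with $K=\alpha=9$ and error $\frac1{10}$, must have terms with $\Omega(T/\log T)$ pieces.

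\section{Quantum implementation of switched LCHS}\label{sec:impl}
The two standard implementations of LCHS \cite{ALL23,NY26a} only require controlled access to the terms, so they apply to switched formulas. We count resources relative to controlled evolutions under $uX_j+vY_j$.

\subsection{Coherent implementation}
A linear combination of unitaries block-encodes the formula with normalization $\lambda$. In Theorem~\ref{thm:ode}, the index register has $O(\log\frac1\epsilon+\log(1+\log K))$ qubits, independently of $n$. If $\alpha\epsilon\le\frac12\norm{\Phi_n\psi}$, preparing the normalized output state takes $O(\alpha/\norm{\Phi_n\psi})$ rounds of amplitude amplification. The numerical ranges of the generators do not enter these bounds.

\subsection{Hybrid implementation}
Let $F=\sum_\gamma w_\gamma U_\gamma$, and let $O$ be an observable that can be measured. Draw $\gamma,\gamma'$ independently with probabilities $|w_\gamma|/\lambda$, and prepare
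\[
\tfrac1{\sqrt2}\Big(\tfrac{w_\gamma}{|w_\gamma|}\,|0\rangle\otimes U_\gamma\psi+\tfrac{w_{\gamma'}}{|w_{\gamma'}|}\,|1\rangle\otimes U_{\gamma'}\psi\Big).
\]
Measuring $\lambda^2\sigma_1\otimes O$, where $\sigma_1$ is the first Pauli matrix, gives an unbiased estimate of $\psi^\dagger F^\dagger OF\psi$. Statistical error $\eta$ needs $O(\lambda^4\norm O^2/\eta^2)$ runs. Each run uses one ancilla qubit and evolution time at most $2R$. For the dynamics in Result~\ref{res:1} we can take $\lambda\le K$, so the number of runs does not grow with $T$.

\section{Conclusion and discussion}\label{sec:disc}
The numerical range is a real obstruction for LCHS with constant Hamiltonians, and switching overcomes it. When the propagator and its inverse obey a fixed bound, the optimal weight is reached with polynomial length. For well-conditioned diagonalizable matrices, the scalar approximation problem of \cite{NY26a} only has to be solved on the spectrum, at quasi-polynomial length.

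The bounds on $R$ are far from practical. We have not optimized the exponents, and we do not obtain the logarithmic dependence on $1/\epsilon$ that is available on the numerical range. It is open whether the length in Theorem~\ref{thm:ode} can be nearly linear in $n$, and whether the length in Theorem~\ref{thm:spec} can be polynomial.

One natural class is only partly covered. Suppose that the forward propagators are bounded but do not decay, and that neither a bound on their inverses nor a well-conditioned eigenbasis is available. Theorem~\ref{thm:ode} with $K=e^n$ still gives the optimal weight, but with exponential length. Corollary~\ref{cor:onesided} gives polynomial length, but with weight $O(e^{\delta n})$. We do not know whether bounded weight and polynomial length can be achieved together in this case.

\appendix
\section{Estimates for commutator maps}

\subsection{Proof of Lemma~\ref{lem:ad}}\label{app:ad}
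Consider the boundary of the rectangle $|\Re z|\le4L+1$, $|\Im z|\le1$. On it, $\norm{(z-\ad_H)^{-1}}\le1$. On the horizontal sides this holds because $e^{\I t\ad_H}$ is a group of isometries, and on the vertical sides because $\norm{\ad_H}\le4L$. The contour has length $O(L)$, and $|\varphi|\le CL$ on it. Cauchy's formula and the resolvent identity give the first two bounds.

Now consider the ellipses with foci $\pm8L$ and semiminor axes $2$ and $3$. The smaller one encloses the rectangle. The poles of $\varphi$ have $|\Im z|\ge\pi$, so $\varphi$ is analytic and $O(L)$ inside the larger one. The Bernstein parameters of the two ellipses have ratio at least $1+c/L$. Hence the Chebyshev series of $\varphi$ on $[-8L,8L]$, truncated at degree $d$, has error at most $CL^2e^{-cd/L}$ inside the smaller ellipse. Cauchy's formula turns this into the operator bound $CL^3e^{-cd/L}$, which is at most $1/m$ for some $d=O(L\log(Lm))$. The truncation is real and has the parity of $\varphi$. It is $O(L)$ on the unit disc, so its coefficients are $O(L)$. \qed

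\subsection{Proof of Lemma~\ref{lem:dirac}}\label{app:dirac}
In this proof write $B=X+\I Y$, so that $[X,Y]=\I M$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. On pairs of matrices, with the maximum norm, define
\[
\cD_\pm=m\pm\I(\sigma_1\otimes\ad_X+\sigma_2\otimes\ad_Y).
\]
Then
\begin{equation}\label{eq:dirac}
\cD_+\cD_-=m^2+\cL-\sigma_3\otimes\ad_M .
\end{equation}

We first build an approximate inverse of $\cD_+$. For $\zeta=(u,v)$, let $g(\zeta)=(2\pi)^{-1}K_0(m|\zeta|)$ be the fundamental solution of $m^2-\Delta$ on $\RR^2$, where $K_0$ is the modified Bessel function. Put $\mathcal K=mg+\sigma_1\partial_ug+\sigma_2\partial_vg$. Then
\[
m\mathcal K-(\partial_u\mathcal K)\sigma_1-(\partial_v\mathcal K)\sigma_2=\delta_0I,\qquad\norm{\mathcal K(\zeta)}\le C|\zeta|^{-1}e^{-m|\zeta|/2}.
\]
The isometries $\mathcal E(\zeta)=e^{\I u\ad_X}e^{\I v\ad_Y}$ satisfy
\[
\partial_v\mathcal E=\I\mathcal E\ad_Y,\qquad\norm{\partial_u\mathcal E-\I\mathcal E\ad_X}\le2\norm{e^{-\I vY}Xe^{\I vY}-X}\le2|v|\norm M .
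\]
Let $\cT=\int_{\RR^2}\mathcal K\otimes\mathcal E\rd\zeta$, so that $\norm\cT\le C/m$. The function $\mathcal E$ is smooth with bounded derivatives, and $\mathcal K$ decays exponentially. We may therefore integrate by parts in the sense of distributions, and obtain
\[
\norm{\cT\cD_+-I}\le C\norm M\int_{\RR^2}|v|\,\norm{\mathcal K(\zeta)}\rd\zeta\le\frac{C\norm M}{m^2}\le\frac14
\]
for small $c_0$. The space is finite-dimensional, so $\cD_+$ is invertible and $\norm{\cD_+^{-1}}\le C/m$. Changing the signs of $\sigma_1,\sigma_2$ gives the same conclusion for $\cD_-$.

(a) By \eqref{eq:dirac},
\[
(mZ,-\I[B,Z])=\cD_-(Z,0)=\cD_+^{-1}\big((m^2+\cL)Z-[M,Z],\,0\big).
\]
By \eqref{eq:markov}, $\norm{[M,Z]}\le2c_0m^2\norm Z\le2c_0\norm{(m^2+\cL)Z}$. This proves (a).

(b) Truncate the integral defining $\cT$ to a disc of radius $\poly(b)$. Divide the disc into $\poly(b)$ cells, and freeze $\mathcal E$ on each cell. Since $\mathcal E$ is $Cb$-Lipschitz and $\norm{\cD_+}\le Cb$, the resulting finite sum $\tilde\cT$ can be made to satisfy $\norm{\tilde\cT\cD_+-I}\le\frac12$. Its nodes and coefficients do not depend on the input. Applying $\tilde\cT$ is a circuit of depth $O(\log b)$. We have
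\[
\cD_+^{-1}=\sum_{j\ge0}(I-\tilde\cT\cD_+)^j\,\tilde\cT,
\]
and likewise for $\cD_-^{-1}$. By \eqref{eq:dirac},
\[
(m^2+\cL)^{-1}=\sum_{j\ge0}\big(-\cD_-^{-1}\cD_+^{-1}(\sigma_3\otimes\ad_M)\big)^j\,\cD_-^{-1}\cD_+^{-1}.
\]
For small $c_0$, all these series have ratio at most $\frac12$. Truncating each after $O(\log b)$ terms computes $(m^2+\cL)^{-1}F$ within $1/b$. This is a circuit of depth $O(\log^3b)$ with scalars and values bounded by $\poly(b)$, so Corollary~\ref{cor:circuit} proves (b). \qed

\end{document}
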